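# SEPARATE PENALTY WEIGHTS IN TRUST REGION SQP: EXPONENTIAL WORST-CASE COMPLEXITY AND A SHARP THRESHOLD FOR DIVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many SQP methods give each constraint its own weight in the $l_1$ merit function. We determine the cost of this practice for the nonmonotonic trust region method of Zhang and Zhu with $q$ independently updated weights. The model Hessians are bounded, and the $m$ constraints have a uniformly well conditioned, Lipschitz continuous Jacobian.

For objectives of scale $\Lambda$, fixed $m$ and sufficiently large problem constants, the worst-case number of iterations for accuracy $\epsilon$ is $\Theta(\Lambda^{q+2}\epsilon^{-2})$. With all problem constants fixed, it is polynomial in $m$ for a single weight and exponential in $m$ for one weight per constraint. The exponential lower bound extends to a class of deterministic line search and trust region methods that use least squares multipliers.

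For coercive objectives $f\ge1$ with $\|\nabla f\|=O(f^\nu)$, $0\le\nu<1$, global convergence is guaranteed if and only if $q\nu\le1$. Thus two weights are safe for the least norm problem, while three can cause divergence. A bound on the constraint violation removes both defects and retains an advantage of separate weights that can be arbitrarily large.

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{s.t. } c(x)=0, \tag{1}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$, $m<n$, are twice continuously differentiable. Write $g=\nabla f$ and $A=[\nabla c_1,\dots,\nabla c_m]$. When $A(x)$ has full column rank, let the columns of $Z(x)$ be an orthonormal basis of the null space of $A(x)^T$, and put

$$\lambda=(A^TA)^{-1}A^Tg,\qquad u=-A(A^TA)^{-1}c. \tag{2}$$

These are the least squares multiplier and the shortest solution of the linearized constraints. Note that $g^Tu=-\lambda^Tc$.

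Since Han [11], sequential quadratic programming (SQP) methods have often been globalized by the merit function

$$\phi(x)=f(x)+\sum_{i=1}^m r_i|c_i(x)|. \tag{3}$$

Han used a common weight. Powell [12] let each $r_i$ follow its own multiplier, so that one large multiplier would not impose a large penalty on every constraint. Powell's weights may decrease, and Chamberlain [5] showed that the method can then cycle. The usual remedy is to make the weights nondecreasing.

Zhang and Zhu [13] used separate nondecreasing weights in a reduced Hessian trust region method with the nonmonotonic acceptance rule of Grippo, Lampariello and Lucidi [10]. They proved global convergence assuming that the iterates stay in a compact set. From their experiments they concluded that the benefit of separate weights was unclear, but that the device was harmless.

Complexity analyses of SQP, such as those of Curtis, O'Neill and Robinson [6] and Dimou and O'Neill [7], work with a single merit parameter. For augmented Lagrangian methods, Andreani, Birgin, Martínez and Schuverdt [1] analyzed the limit points obtained with one parameter and with several. We know of no result showing how the number of nondecreasing weights affects complexity or boundedness of the iterates.

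In this paper we show that it governs both. Suppose the constraints are divided into $q$ groups, each with its own weight. Assume that $A$ is uniformly well conditioned and Lipschitz continuous, and that the model Hessians are bounded.

- For coercive $f\ge1$ with $\|g\|=O(f^\nu)$, $0\le\nu<1$, the method of [13] is guaranteed to converge exactly when $q\nu\le1$. With three weights it can diverge for $f=1+\|x\|^2$. If exact reduced Hessians are used, this happens on an open set of starting points.
- If the gradient of $f$, its Lipschitz constant and the initial gap are of order $\Lambda$, the worst-case iteration count has order $\Lambda^{q+2}\epsilon^{-2}$, for fixed $m$ and sufficiently large constants.
- There are problems, with all constants independent of $m$, on which one weight per constraint requires at least $2^m\epsilon^{-2}$ iterations and a single weight requires $O(m^2\epsilon^{-2})$.

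The mechanism is the following. While a weight is small, the merit function permits a modest decrease of $f$ to be exchanged for a large violation of that constraint. After the weight has been raised, the violation can be exchanged for a much larger increase of $f$. Every independent weight allows another exchange, and the gains multiply.

The paper is organized as follows. Section 2 states the algorithm. Section 3 proves the threshold for global convergence, and Section 4 proves the complexity bounds. Section 5 gives the safeguard and an example in which separate weights are much faster.

We use $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $e_i$ for coordinate vectors. A subscript $k$ on a problem function denotes evaluation at $x_k$.

## 2. Algorithm

Partition $\{1,\dots,m\}$ into $q$ nonempty groups. We number the constraints so that $1,\dots,q$ belong to different groups, and write $I(i)$ for the group containing $i$. The case $q=m$ is the method of [13], and $q=1$ is its single weight version.

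**Step 1.** Choose parameters $0<\bar\eta\le\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $0<\delta_0<\delta_{\max}$, $0<\omega<1/\sqrt2$, $\rho>0$, $\hat r>0$ and an integer $M\ge0$. Given $x_0$ and a tolerance $0<\epsilon\le1$, set $r_{-1,i}=\hat r$, $m(0)=0$ and $k=0$.

**Step 2.** With $\hat\lambda_{k,i}=\max_{l\in I(i)}|\lambda_{k,l}|$, let

$$r_{k,i}=\begin{cases}r_{k-1,i}&\text{if } r_{k-1,i}\ge\hat\lambda_{k,i}+\rho,\\ \max\{r_{k-1,i},\hat\lambda_{k,i}\}+\rho&\text{otherwise.}\end{cases} \tag{4}$$

Denote by $\phi_k$ the function (3) with these weights. Choose a symmetric positive definite matrix $B_k$ of order $n-m$.

**Step 3.** Stop if

$$\|c_k\|+\|Z_k^Tg_k\|\le\epsilon. \tag{5}$$

**Step 4.** Let $p_k^z$ be the single or double dogleg step for the model $(Z_k^Tg_k)^Tp+\frac12p^TB_kp$ in the ball $\|p\|\le\delta_k$. Put $\alpha_k=\min\{1,\delta_k/\|u_k\|\}$, with $\alpha_k=1$ if $u_k=0$, and

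$$p_k=\alpha_ku_k+Z_kp_k^z, \tag{6}$$

$$\Delta l_k=-g_k^Tp_k+\alpha_k\sum_i r_{k,i}|c_i(x_k)|,\qquad \Delta\psi_k=\Delta l_k-\tfrac12(p_k^z)^TB_kp_k^z. \tag{7}$$

**Step 5.** For $x^+=x_k+p_k$, compute $\Delta\phi_k=\phi_k(x_k)-\phi_k(x^+)$ and

$$\theta_k=\frac{\Delta\phi_k}{\Delta\psi_k},\qquad \bar\theta_k=\frac{\max_{0\le j\le m(k)}\phi_k(x_{k-j})-\phi_k(x^+)}{\Delta\psi_k}. \tag{8}$$

Call $x^+$ acceptable if $\bar\theta_k\ge\bar\eta$. If it is not acceptable and $\alpha_k\|u_k\|<\omega\|p_k\|$, add to it the correction

$$d_k=-A_k(A_k^TA_k)^{-1}\big[c(x_k+p_k)-(1-\alpha_k)c_k\big]$$

and recompute (8) once.

**Step 6.** If $x^+$ is not acceptable, replace $\delta_k$ by $\gamma_1\delta_k$ and go to Step 4.

**Step 7.** Set $x_{k+1}=x^+$ and

$$\delta_{k+1}=\begin{cases}\min\{\gamma_2\delta_k,\delta_{\max}\}&\text{if }\theta_k\ge\eta_2,\\ \delta_k&\text{if }\eta_1<\theta_k<\eta_2,\\ \gamma_1\delta_k&\text{otherwise.}\end{cases}$$

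Choose $0\le m(k+1)\le\min\{m(k)+1,M\}$, increase $k$ by one and go to Step 2.

In [13], $B_k$ is a BFGS matrix. Here $B_k$ and $m(k)$ may come from any deterministic rule based on the information already computed. We denote by $N$ the number of accepted steps before (5) holds.

The dogleg steps satisfy (see [13, (17) and (18)])

$$\|p_k^z\|\le\|B_k^{-1}\tilde g_k\|,\qquad -\tilde g_k^Tp_k^z-\tfrac12(p_k^z)^TB_kp_k^z\ge\tfrac12\|\tilde g_k\|\min\Big\{\delta_k,\frac{\|\tilde g_k\|}{\|B_k\|}\Big\}, \tag{9}$$

where $\tilde g_k=Z_k^Tg_k$. When $n-m=1$, they equal the Newton step of the model truncated to the trust region.

With $\beta=\max\{1,\hat r,2\rho\}$, rule (4) implies

$$|\lambda_{k,i}|\le r_{k,i}\le\beta\Big(1+\max_{j\le k}\hat\lambda_{j,i}\Big). \tag{10}$$

We call an uncorrected trial step *good* if $\Delta\phi_k\ge\Delta l_k\ge0$. For a good step, $\bar\theta_k\ge\theta_k\ge1$. It is therefore accepted without correction, and the radius does not decrease.

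## 3. Global convergence

ASSUMPTION H1. There is $K\ge1$ such that, on all of $\Re^n$, the singular values of $A(x)$ lie in $[1/K,K]$ and $\|A(x)-A(x')\|\le K\|x-x'\|$.

ASSUMPTION H2. There is $b$ such that $\|B_k\|\le b$ for all $k$.

We do not assume that the iterates are bounded. The first two lemmas adapt standard arguments; compare [13, Section 3], [10] and [4].

LEMMA 3.1. *Suppose that H2 holds, that the singular values of every $A_k$ are at least $1/\tau$, and that $r_{k,i}\le\bar r_i$ for all $k$. Let $g$ and $\nabla c_i$ have Lipschitz constants $L_0$ and $L_i$ on a convex set containing the iterates and the points $x_k+p_k$. Put*

$$H=1+L_0+\sum_i\bar r_iL_i.$$

*Then every iteration that does not stop at Step 3 ends with an accepted step, and this step has $\Delta\psi_k\ge\kappa_0\epsilon^2/H$. Here $\kappa_0>0$ depends only on $\tau$, $b$ and the parameters.*

PROOF. From (4), (9) and $g_k^Tu_k=-\lambda_k^Tc_k$,

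$$\Delta\psi_k\ge\tfrac12\|\tilde g_k\|\min\{\delta_k,\|\tilde g_k\|/b\}+\rho\min\{\|c_k\|,\delta_k/\tau\}.$$

One of $\|\tilde g_k\|$ and $\|c_k\|$ exceeds $\epsilon/2$. Hence

$$\Delta\psi_k\ge\kappa_1\epsilon\min\{\delta_k,\epsilon\},\qquad \kappa_1=\min\Big\{\frac14,\frac1{8b},\frac\rho2,\frac\rho\tau\Big\}. \tag{11}$$

Since $A_k^Tp_k=-\alpha_kc_k$ and $\|p_k\|^2\le2\delta_k^2$, Taylor's theorem gives $\Delta\phi_k\ge\Delta\psi_k-H\delta_k^2$ at the uncorrected trial point. So $\theta_k\ge\eta_2$ whenever

$$\delta_k\le\delta':=(1-\eta_2)\kappa_1\epsilon/H.$$

Such a step is accepted and the radius is not reduced. Thus every radius is at least $\min\{\delta_0,\gamma_1\delta'\}$, and (11) gives the result. ∎

LEMMA 3.2. *Let $V_k=t_k\phi_k+t_k'$, with constants $t_k>0$ and $t_k'$, and suppose that $V_k\le V_{k-1}$ at every iterate. Put $W_k=\max_{0\le j\le m(k)}V_k(x_{k-j})$. Then, for $k\ge1$,*

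$$W_k\le\max_{0\le j\le m(k)}V_{k-1}(x_{k-j})\le W_{k-1}. \tag{12}$$

*If also $V_k\ge0$ at the iterates and $t_k\Delta\psi_k\ge D>0$ for every accepted step, then*

$$N\le(M+1)\big(1+W_0/(\bar\eta D)\big).$$

PROOF. Acceptance means that $V_k(x_{k+1})\le W_k-\bar\eta t_k\Delta\psi_k$. Together with $m(k)\le m(k-1)+1$, this gives (12).

The maximum defining $W_{k+M+1}$ involves only points $x_{j+1}$ with $k\le j\le k+M$. At each of them,

$$V_{k+M+1}(x_{j+1})\le V_j(x_{j+1})\le W_j-\bar\eta D\le W_k-\bar\eta D.$$

So the nonnegative sequence $W_k$ falls by at least $\bar\eta D$ every $M+1$ iterations. ∎

With one weight it is customary to divide the merit function by that weight (compare [6]). With $q$ weights we divide by their product:

$$P_k=\prod_{i=1}^q\frac{r_{k,i}}{\hat r},\qquad V_k=\frac{\phi_k}{P_k}. \tag{13}$$

Every ratio $r_{k,i}/r_{k-1,i}$ is at most $P_k/P_{k-1}$. Therefore $\phi_k-f\le(P_k/P_{k-1})(\phi_{k-1}-f)$, that is,

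$$V_k(x)\le V_{k-1}(x)-\frac{f(x)}{P_k}\Big(\frac{P_k}{P_{k-1}}-1\Big). \tag{14}$$

COROLLARY. *Under the hypotheses of Lemma 3.1, if $f\ge f_{\rm low}$ at the iterates, then*

$$N\le(M+1)\Big(1+\frac{H\,\big(f_0-f_{\rm low}+\hat r\|c_0\|_1\big)}{\bar\eta\kappa_0\,\epsilon^2}\prod_{i=1}^q\frac{\bar r_i}{\hat r}\Big). \tag{15}$$

PROOF. Subtract $f_{\rm low}$ from $f$. By (14), Lemma 3.2 applies to (13), and $W_0\le V_{-1}(x_0)$. Lemma 3.1 supplies $D$. ∎

The last term of (14) is what allows equality in the next theorem.

THEOREM 3.1. *Let H1 and H2 hold. Suppose that $f\ge1$, that $f(x)\to\infty$ as $\|x\|\to\infty$, and that*

$$\|g(x)\|\le Gf(x)^\nu\quad\text{for all }x, \tag{16}$$

*where $0\le q\nu\le1$. Then, for every $x_0$, the iterates and weights are bounded independently of $\epsilon$, and $N$ is finite.*

PROOF. By H1, $\|d_k\|\le K^2\delta_{\max}^2$. Every step therefore has length at most $S=\sqrt2\delta_{\max}+K^2\delta_{\max}^2$. As $\nu\le1$ and $f\ge1$, the function $\log f$ has Lipschitz constant $G$. Hence

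$$f(x_{k-j})\ge e^{-GMS}f_k,\qquad 0\le j\le m(k). \tag{17}$$

Let $s_k=\max_ir_{k,i}$, and suppose that $s_k>s_{k-1}$. A weight attaining $s_k$ has just been raised. So $P_k/P_{k-1}\ge s_k/s_{k-1}$, and (4) gives

$$s_k\le\|\lambda_k\|+2\rho\le(KG+2\rho)f_k^{1/q}.$$

It follows that

$$P_k\le(s_k/\hat r)^q\le\big((KG+2\rho)/\hat r\big)^qf_k.$$

By (17), there is a constant $\kappa>0$ such that $f(x_{k-j})/P_k\ge\kappa$ for $0\le j\le m(k)$. Now (14) and (12) yield

$$W_k\le W_{k-1}-\kappa\log(s_k/s_{k-1}).$$

This also holds when $s_k=s_{k-1}$. Summing gives $s_k\le s_0\exp(W_0/\kappa)$.

Thus $P_k$ is bounded, and so is $f_k\le P_kW_0$. The iterates and trial points lie in a fixed ball, on which $g$ is Lipschitz continuous. Finally, (15) shows that $N$ is finite. ∎

To prove the converse, we prescribe data at the intended iterates and interpolate. This is the approach to slow examples taken by Cartis, Gould and Toint [3]. Here the interpolant must also satisfy H1 everywhere, with a constant independent of the dimension.

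In all constructions of Sections 3 and 4, $n=m+1$ and $x=(y,z)\in\Re^m\times\Re$. Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

LEMMA 3.3. *Let $x_k=(y_k,z_k)$ be a finite or infinite sequence with $\ell_k=z_{k+1}-z_k\ge\delta>0$. Let $c_k\in\Re^m$, and suppose that $w_k=c_k-y_k$ satisfies $\|w_{k+1}-w_k\|\le\kappa\ell_k$. Let $J_k$ be $m\times n$ matrices with singular values in $[1/\kappa,\kappa]$. Then there is a $C^\infty$ map $c$ satisfying H1 such that*

$$c(x)=c_k+J_k(x-x_k)\quad\text{for }\|x-x_k\|\le1/K.$$

*The constant $K$ depends only on $\delta$ and $\kappa$, and $c^{-1}(0)$ is diffeomorphic to $\Re$. If the sequence ends at $k_*$ with $J_{k_*}=(I\ \ 0)$, then $c(y,z)=y+w_{k_*}$ for $z\ge z_{k_*}-\delta/3$.*

PROOF. Define

$$w(z)=w_0+\sum_k(w_{k+1}-w_k)\,\sigma\big((z-z_k)/\ell_k\big). \tag{18}$$

Then $w(z)=w_k$ for $|z-z_k|\le\delta/3$, and $w'$ and $w''$ are bounded in terms of $\delta$ and $\kappa$. The map $c^0(y,z)=y+w(z)$ takes the required values, and the singular values of its Jacobian are at least $1$.

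It remains to adjust the Jacobians. Append to $J_k$ a unit row orthogonal to its rows, choosing the sign so that the resulting square matrix $Q_k$ has positive determinant. By the polar decomposition, $Q_k=\exp(E_k)\exp(E_k')$. Here $E_k$ is skew-symmetric with norm at most $\pi$, and $E_k'$ is symmetric with norm at most $\log\kappa$. Put

$$\chi(\xi)=1-\sigma(16\|\xi\|^2/\delta^2). \tag{19}$$

For $E=E_k$ or $E_k'$, let $\Theta_E$ be the time-one map of the vector field $\chi(\xi)E\xi$. This diffeomorphism is the identity outside a compact subset of the open ball of radius $\delta/4$. It equals $\exp(E)\xi$ on a smaller ball, whose radius depends only on $\delta$ and $\kappa$.

The first two derivatives of the vector field are bounded in operator norm in terms of $\delta$ and $\kappa$ alone. By Gronwall's inequality, the same is true of $D\Theta_E$, $(D\Theta_E)^{-1}$ and $D^2\Theta_E$.

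The balls of radius $\delta/4$ about the $x_k$ are disjoint. On the $k$-th ball set

$$\Psi(x)=x_k+\Theta_{E_k}\big(\Theta_{E_k'}(x-x_k)\big),$$

and elsewhere set $\Psi(x)=x$. Then $c=c^0\circ\Psi$ satisfies H1 by the chain rule, and it has the required form near $x_k$. Its zero set is the image under $\Psi^{-1}$ of the curve $y=-w(z)$. For the last assertion, $Q_{k_*}=I$, and we take $E_{k_*}=E_{k_*}'=0$. ∎

Let $J^{(i)}$ be the matrix $(I\ \ 0)$ with its $i$-th row replaced by $-e_n^T$. Its rows are orthonormal and its null space is spanned by $e_i$.

We now construct constraints that lead the algorithm along a ray. Let $q\ge2$ and $\Gamma\ge3$, and choose an integer $j_0$ with $\Gamma^{j_0}\ge\max\{2,3\delta_{\max}\}$. Put

$$\delta_k=\min\{\gamma_2^k\delta_0,\delta_{\max}\},\qquad z_0=\Gamma^{j_0},\qquad z_{k+1}=z_k+\delta_k,\qquad x_k=z_ke_n. \tag{20}$$

Say that $k$ belongs to *stage* $j$ if $\Gamma^j\le z_k<\Gamma^{j+1}$. Let $i(j_0),i(j_0+1),\dots$ be the periodic sequence $1,\dots,q,1,\dots,q,\dots$.

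LEMMA 3.4. *Let $f(x)=F(\|x\|)$, where $F'$ is positive and nondecreasing on $(0,\infty)$. There is a $C^\infty$ map $c$ satisfying H1, with $K$ depending only on $\Gamma$ and $\delta_0$, such that the following hold for every $k$ in stage $j$.*

(i) *We have $\|c_k\|\ge z_k$, $Z_k^Tg_k=0$ and $\lambda_k=-F'(z_k)e_{i(j)}$. The trial step from $x_k$ with radius $\delta_k$ leads to $x_{k+1}$.*

(ii) *If the weights are nonnegative and*

$$\begin{gathered}F(z_{k+1})-F(z_k)\le2F'(z_k)\delta_k,\qquad r_{k,i(j)}\ge F'(z_k),\\ 24\Gamma\, r_{k,i(j+1)}\le F'(3\Gamma^{j+1}/8),\end{gathered} \tag{21}$$

*then this step is good, and $\Delta\phi_k-\Delta l_k\ge\frac12F'(z_k)\delta_k$.*

PROOF. Let $T_j$ be the continuous tent function with support $[\Gamma^j/2,\,4\Gamma^{j+1}/3]$ that rises linearly on $[\Gamma^j/2,\Gamma^j]$ and equals $4\Gamma^{j+1}-3z$ on the rest of its support. Its slopes are at most $8\Gamma$ in modulus, and $T_j$ and $T_{j+2}$ have disjoint supports. Prescribe

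$$c_k=\sum_{h\ge j_0}T_h(z_k)\,e_{i(h)}.$$

Let $k$ be in stage $j$, and write $i=i(j)$ and $v=T_j(z_k)$. Then $v>\Gamma^{j+1}>z_k$, and $v$ is the $i$-th component of $c_k$. Also $T_{j-1}(z_k)\le v$ and $T_{j+1}(z_k)\le4\Gamma v$. So $b_k=c_k/v-e_i$ has $i$-th component zero and norm at most $4\Gamma+1$. Prescribe

$$J_k=(I+b_ke_i^T)J^{(i)}.$$

The first factor has inverse $I-b_ke_i^T$. Hence Lemma 3.3 applies with $\delta=\delta_0$ and $\kappa=16\Gamma$.

The $i$-th row of $J_k$ is $-e_n^T$, and $J_k(ve_n)=-c_k$. Therefore $u_k=ve_n$. Since $g_k=F'(z_k)e_n$, we have $Z_k^Tg_k=0$ and $\lambda_k=-F'(z_k)e_i$. Finally, $p_k^z=0$ and $\alpha_k=\delta_k/v$. This proves (i).

For (ii), we have

$$\Delta\phi_k-\Delta l_k=-\big[F(z_{k+1})-F(z_k)-F'(z_k)\delta_k\big]-\sum_hr_{k,i(h)}D_h,$$

where $D_h=T_h(z_{k+1})-T_h(z_k)+(\delta_k/v)T_h(z_k)$. As $z_{k+1}\le4z_k/3$, only three terms can be nonzero:

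- $D_j=-2\delta_k$.
- $D_{j-1}=-\min\{3\delta_k,T_{j-1}(z_k)\}+(\delta_k/v)T_{j-1}(z_k)\le0$.
- $D_{j+1}\le12\Gamma\delta_k$, and $D_{j+1}=0$ unless $z_k\ge3\Gamma^{j+1}/8$.

By (21), $\Delta\phi_k-\Delta l_k\ge(-1+2-\frac12)F'(z_k)\delta_k$. Also $\Delta l_k\ge(r_{k,i}-F'(z_k))\delta_k\ge0$. ∎

THEOREM 3.2. *Let $1/q<\nu<1$, $a=1/(1-\nu)$ and $f(x)=(1+\|x\|^2)^{a/2}$. This function is convex and coercive and satisfies (16). For every choice of the parameters, there are feasible $C^\infty$ constraints satisfying H1 and a starting point for which*

$$\|x_k\|\to\infty\quad\text{and}\quad\|c_k\|\to\infty,$$

*whatever the matrices $B_k$ and the memory $M$.*

PROOF. Condition (16) holds with $G=a$. The inequality $q\nu>1$ is equivalent to $(q-1)(a-1)>1$. We may therefore choose $\Gamma\ge3$ with

$$48\beta\,(8/3)^{a-1}\,\Gamma^{1-(q-1)(a-1)}<1.$$

Here $F'(z)\sim az^{a-1}$ as $z\to\infty$. So, if $j_0$ is large enough, the first inequality of (21) holds for all $k$, and

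$$48\beta\Gamma\big(1+F'(\Gamma^{j+2-q})\big)\le F'(3\Gamma^{j+1}/8)\quad\text{for all }j\ge j_0. \tag{22}$$

Take $c$ from Lemma 3.4. Suppose that the algorithm has followed (20) up to an index $k$ in stage $j$. The second inequality of (21) follows from (10).

The multipliers in the group of $i(j+1)$ can have been nonzero only in stages up to $j+1-q$, where $z<\Gamma^{j+2-q}$. Thus (10) and (22) give the third inequality of (21). They would still give it if $\beta$ were replaced by $2\beta$ in (10).

The step is therefore good, and the next iterate and radius are those of (20). The result follows by induction. ∎

This does not contradict the convergence theorem of [13], which assumes that the iterates are bounded. It shows that the choice of separate weights can itself make that assumption fail.

COROLLARY. *Let H1 and H2 hold. If $q\le2$, the algorithm terminates from every starting point for every coercive objective with a Lipschitz continuous gradient. If $q\ge3$, it can diverge for $f=1+\|x\|^2$. If the scalars $B_k$ in that example satisfy $B_k\ge1$, in particular if they are the exact reduced Hessians, divergence occurs on an open set of starting points.*

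PROOF. Add a constant so that $f\ge1$. A gradient with Lipschitz constant $L_0$ satisfies $\|g\|^2\le2L_0f$. The first two assertions are therefore Theorems 3.1 and 3.2 with $\nu=1/2$.

For the third, take the example of Theorem 3.2 with $a=2$, and write the perturbed iterates as $x_k+\xi_k$. We show by induction that every step is good and $\|\xi_k\|\le C\|\xi_0\|$, provided that $\xi_0$ is small. All constants below are independent of $k$.

For $\|\xi_k\|<1/K$ the constraints are affine near $x_k+\xi_k$, so the exact reduced Hessian is $2$. With $i$ and $v$ as in Lemma 3.4, write

$$\xi_k=\xi''+\xi_{k,i}e_i+\xi_{k,n}e_n,$$

where $\xi''$ is orthogonal to $e_i$ and $e_n$. At the perturbed point, $u=(v-\xi_{k,n})e_n-\xi''$ and the reduced gradient is $\pm2\xi_{k,i}$.

The trial step multiplies $\xi''$ by a number in $[0,1]$. Since $B_k\ge1$, it multiplies $\xi_{k,i}$ by a number in $[-1,1]$. So the $y$-component of the perturbation does not grow. The $z$-component changes by at most $2\delta_{\max}\|\xi''\|^2/z_k^2$, and $\sum z_k^{-2}<\infty$. This gives the bound on $\xi_{k+1}$.

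The multipliers differ from the unperturbed ones by at most $2K\|\xi_k\|$, which we may assume is at most $\min\{1,\rho\}$. Hence the perturbed weights satisfy (10) for the unperturbed multipliers, with $2\beta$ in place of $\beta$. They are $O(z_k)$, and they satisfy (21).

With these weights, Lemma 3.4 gives $\Delta\phi_k-\Delta l_k\ge z_k\delta_0$ at the unperturbed points. For the present objective,

$$\Delta\phi_k-\Delta l_k=-\|p_k\|^2+\sum_l r_{k,l}\big[(1-\alpha_k)|c_l(x_k)|-|c_l(x_k+p_k)|\big].$$

Since $\|c_k\|=O(v)$, passing to the perturbed points changes this expression by $O(z_k\|\xi_0\|)$. The perturbed step is therefore good when $\xi_0$ is small. ∎

## 4. Worst-case complexity

We now turn to bounded multipliers, for which termination is assured. For $K,\Lambda\ge1$, let $\mathcal P_m(K,\Lambda)$ be the class of problems with $m$ constraints, together with starting points, that satisfy H1 and

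$$\|g(x)\|\le K\Lambda,\qquad\|\nabla^2f(x)\|\le K\Lambda,\qquad f_0-\inf f\le K\Lambda,\qquad\|c_0\|\le K.$$

Thus $\Lambda$ is the scale of the objective, and $\|\lambda\|\le K^2\Lambda$.

THEOREM 4.1. *Under H2, every problem in $\mathcal P_m(K,\Lambda)$ is solved with*

$$N\le m^2C^q\Lambda^{q+2}\epsilon^{-2},$$

*where $C$ depends only on $K$, $b$ and the parameters.*

PROOF. In (15) take $\bar r_i=\max\{\hat r,K^2\Lambda+2\rho\}$. Both $H$ and $f_0-\inf f+\hat r\|c_0\|_1$ are $O(m\Lambda)$, and each of the $q$ factors in the product is $O(\Lambda)$. ∎

The lower bound holds for a wider class of methods. Consider any deterministic method that knows $f$ and $c$ only through their values and derivatives at its starting point and trial points. We call it *admissible*, with constants $\beta\ge1$ and $\delta_0>0$, if it has the following properties as long as all previous trial steps were good.

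- **(M1)** The first trial step has the form (6), with $0<\alpha_k\le1$ and $\alpha_k\|u_k\|\ge\min\{\delta_0,\|u_k\|\}$. If this step is good, it is accepted without further trials.
- **(M2)** We have $\|p_k^z\|\le\beta(\|Z_k^Tg_k\|+\alpha_k\|u_k\|)$, and $g_k^Tp_k\le0$ when $c_k=0$.
- **(M3)** The weights satisfy (10).

The algorithm of Section 2 is admissible if $\|B_k^{-1}\|$ is bounded. So is SQP with an Armijo search starting from the unit step, if it uses bounded, uniformly positive definite full or reduced Hessian approximations and weights satisfying (10). Condition (M3) covers additive and multiplicative safety margins, as well as Powell's rule [12] applied to least squares multipliers.

Put $\delta_*=\min\{1,\delta_0\}$ and $\mu=\Lambda/(10\beta)$.

LEMMA 4.1. *Let $\Lambda\ge20\beta$ and $\epsilon<\delta_*$. For every admissible method there is a $C^\infty$ problem in $\mathcal P_m(K,\Lambda)$, with $K$ depending only on $\beta$ and $\delta_0$, on which the method takes good steps until it reaches a point $x_*=(y_*,z_*)$. The test (5) fails at all earlier iterates, and these have $z\le z_*-\delta_*$. For $z\ge z_*-\delta_*/3$,*

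$$c(y,z)=y-y_*\quad\text{and}\quad f(y,z)=f_*,\qquad\text{where }f_*\ge\tfrac12\Lambda\mu^q.$$

*The same holds for the algorithm of Section 2 with arbitrary $B_k$.*

PROOF. We assign data as the method runs. There are $q$ stages. At an iterate of stage $i$ we give

$$c_k=v_ke_i\ \text{ with }v_k\ge\delta_*,\qquad A_k^T=J^{(i)},\qquad g_k\in\{0,\Lambda e_n\},$$

and all higher derivatives are zero. Then $u_k=v_ke_n$ and $Z_k^Tg_k=0$, and $\lambda_k$ is $0$ or $-\Lambda e_i$. By (M1) and (M2), the trial step is

$$p_k=\ell_ke_n+t_ke_i,\qquad\delta_*\le\ell_k\le v_k,\qquad|t_k|\le\beta\ell_k.$$

Each stage starts with $v_k=\delta_*$. The first starts at $x_0=0$ with $f_0=\Lambda/2=5\beta\mu$. A stage has two parts.

*First part.* While $v_k<\mu^i$, put

$$g_k=0,\qquad v_{k+1}=v_k+\ell_k,\qquad f_{k+1}=f_k-2\beta\ell_k.$$

No multiplier in the group of $i$ has yet been nonzero, so $r_{k,i}\le\beta$. The step is good, because

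$$\Delta\phi_k=(2\beta-r_{k,i})\ell_k\ge r_{k,i}\ell_k=\Delta l_k.$$

This part ends with $\mu^i\le v_k<2\mu^i$, and $f$ has fallen by less than $4\beta\mu^i$.

*Second part.* Now put $g_k=\Lambda e_n$. Then $r_{k,i}\ge\Lambda$ and $\Delta l_k=(r_{k,i}-\Lambda)\ell_k\ge0$. If $v_k-\ell_k\ge\delta_*$, put

$$v_{k+1}=v_k-\ell_k,\qquad f_{k+1}=f_k+\Lambda\ell_k,$$

so that $\Delta\phi_k=\Delta l_k$. Otherwise end the stage by putting

$$f_{k+1}=f_k+\Lambda\ell_k-\beta\delta_*,\qquad c_{k+1}=\begin{cases}\delta_*e_{i+1}&\text{if }i<q,\\0&\text{if }i=q.\end{cases}$$

This step is also good, since $v_k\ge\ell_k$ and, for $i<q$, $r_{k,i+1}\le\beta$.

Every stage is finite, as $\ell_k\ge\delta_*$. Suppose that stage $i$ starts with $f\ge5\beta\mu^i$. Then the assigned values of $f$ stay nonnegative. Since $\mu\ge2$, the stage ends with

$$f\ge\beta\mu^i+\Lambda(\mu^i-1)-\beta\ge\tfrac12\Lambda\mu^i=5\beta\mu^{i+1}.$$

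By induction, the final point $x_*$ has $f_*\ge\frac12\Lambda\mu^q$. There we assign $g=0$ and $A^T=(I\ \ 0)$.

It remains to interpolate. We have $\|c_{k+1}-c_k\|\le3\ell_k$ and $\|y_{k+1}-y_k\|\le\beta\ell_k$. Lemma 3.3, with $\delta=\delta_*$ and $\kappa=3+\beta$, gives $c$.

Also $|f_{k+1}-f_k|\le\Lambda\ell_k$. Let $F(z)$ interpolate the values $f_k$ by formula (18), and set

$$f(x)=F(z)+\sum_k\chi(x-x_k)\,g_k^T(x-x_k),$$

with $\chi$ as in (19). The first two derivatives of $f$ are $O(\Lambda)$, uniformly in $m$, and $f\ge-\Lambda/4$. Near each $x_k$, both $f$ and $c$ are affine with the assigned data. Being deterministic, the method reproduces the run.

We used (M2) only at points where $Z_k^Tg_k=0$. There the algorithm of Section 2 has $p_k^z=0$ for every $B_k$. ∎

Both theorems below add a tail to this objective. Given a smooth function $h$ with $h(z)=-2\epsilon(z-z_*)$ for $z\le z_*$, we replace $f$ by

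$$f(x)+\sigma\big(1+2(z-z_*)/\delta_*\big)\,h(z). \tag{23}$$

This changes neither the data at the earlier iterates nor the value at $x_*$, so the method still reaches $x_*$. For $z\ge z_*$ the problem is now to minimize $f_*+h(z)$ subject to $y=y_*$.

THEOREM 4.2. *There is $K$, depending only on $\beta$ and $\delta_0$, with the following property. For every admissible method with $q$ groups, every $\Lambda\ge20\beta$ and every $\epsilon<\delta_*$, some $C^\infty$ problem in $\mathcal P_m(K,\Lambda)$ with $n=m+1$ requires*

$$N\ge\Big(\frac\Lambda{10\beta}\Big)^q\frac{\Lambda}{8\beta\epsilon^2}.$$

PROOF. In (23), let $h'=-2\epsilon$ up to the point $z_e$ at which $h=-f_*$. Beyond it, let $h'(z)=-2\epsilon(1-\sigma(z-z_e))$. The problem remains in the class after $K$ is enlarged.

On the feasible segment $z_*\le z\le z_e$, the test (5) fails and $\Delta\phi_k=\Delta l_k$. By (M2), each step advances $z$ by at most $2\beta\epsilon$. The segment has length $f_*/(2\epsilon)$, so leaving it takes at least $f_*/(4\beta\epsilon^2)$ steps. ∎

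For the algorithm of Section 2 we can also recover the remaining factor $\Lambda$ of Theorem 4.1.

THEOREM 4.3. *Let the algorithm of Section 2 satisfy H2. There are $K$ and $\Lambda_0$, depending only on $b$ and the parameters, such that for all $\Lambda\ge\Lambda_0$ and $\epsilon<\delta_*$, some $C^\infty$ problem in $\mathcal P_m(K,\Lambda)$ with $n=m+1$ requires*

$$N\ge\frac{\Lambda^{q+2}}{8(10\beta)^q\,\epsilon^2}.$$

PROOF. Take $\Lambda_0=\max\{20\beta,\,8\delta_{\max}/(1-\gamma_1)\}$. We construct $h$ in (23) as the algorithm runs from $x_*$, keeping $h$ affine with slope $-2\epsilon$ near every iterate. The trial step is then $\ell_ke_n$, with

$$\ell_k=\min\{\delta_k,2\epsilon/B_k\},\qquad0<\Delta\psi_k\le2\epsilon\ell_k.$$

Let $\vartheta_k=\eta_1$ if $\delta_k>\epsilon/\Lambda$, and $\vartheta_k=(\eta_1+\eta_2)/2$ otherwise. On $[z_k,z_k+\ell_k]$ define

$$h(z)=h(z_k)-2\epsilon(z-z_k)+(2\epsilon\ell_k-\vartheta_k\Delta\psi_k)\,\sigma\big((z-z_k)/\ell_k\big).$$

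Then $\theta_k=\vartheta_k\ge\bar\eta$, so the step is accepted.

The radius is at least $\delta_0$ at $x_*$. It is multiplied by $\gamma_1$ until it is at most $\epsilon/\Lambda$, and is constant afterwards. Hence $\ell_k\ge\min\{\gamma_1\epsilon/\Lambda,\,2\epsilon/b\}$. This gives $h'=O(\epsilon)$ and $h''=O(\Lambda)$.

Continue until $f_k\le0$, and then flatten $h$ as in Theorem 4.2. The problem lies in $\mathcal P_m(K,\Lambda)$ for a suitable $K$.

While the radius is shrinking, $f$ falls in total by at most $2\delta_{\max}/(1-\gamma_1)\le f_*/2$. Each later step lowers $f$ by at most $2\epsilon^2/\Lambda$. The test (5) fails throughout, so $N\ge f_*\Lambda/(4\epsilon^2)$. ∎

COROLLARY. *Let H2 hold, let $K$ be fixed and at least as large as in Theorem 4.3, and let $\Lambda\ge\Lambda_0$ and $\epsilon<\delta_*$.*

(i) *For fixed $m$, the worst-case value of $N$ on $\mathcal P_m(K,\Lambda)$ is $\Theta(\Lambda^{q+2}\epsilon^{-2})$.*

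(ii) *On $\mathcal P_m(K,\Lambda_0)$, whose constants do not depend on $m$, a single weight always gives $N=O(m^2\epsilon^{-2})$. One weight per constraint gives $N\ge2^m\epsilon^{-2}$ in the worst case.*

Exponential growth does not require a nonconvex objective.

THEOREM 4.4. *Let $q\ge2$, $\Lambda=144\beta$ and $f(x)=\Lambda(1+\|x\|^2)^{1/2}$. There is a problem in $\mathcal P_m(K,\Lambda)$ with this objective, where $K$ depends only on the parameters, on which the algorithm of Section 2 has $N\ge3^q-3$, whatever the $B_k$.*

PROOF. Apply Lemma 3.4 with $\Gamma=3$ and the least permitted $j_0$. For $z\ge1$ we have $\Lambda/2\le F'(z)\le\Lambda$. During the first $q-1$ stages, the group of $i(j+1)$ has had only zero multipliers, so its weight is at most $\beta$. Thus (21) holds, and the algorithm follows (20) until $z_k\ge3^{q-1}z_0$. This takes at least $(3^{q-1}-1)z_0/\delta_{\max}\ge3^q-3$ steps. ∎

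## 5. A safeguard and the advantage of separate weights

In all the preceding examples the constraint violation becomes large. An upper bound on the violation is a familiar part of filter and funnel methods [8, 9]. We show that it is also the missing ingredient here.

Fix $U>0$ with $U\ge\|c_0\|$. In the *safeguarded algorithm*, a trial point in Step 5, corrected or not, is acceptable only if

$$\bar\theta_k\ge\bar\eta\quad\text{and}\quad\|c(x^+)\|\le U. \tag{24}$$

THEOREM 5.1. *The safeguarded algorithm has the following properties for every $q$.*

(i) *Assume the hypotheses of Lemma 3.1 and $f\ge f_{\rm low}$ at the iterates. Let $L>0$ satisfy $L^2\ge\sum_{i=1}^mL_i^2$, and put $\delta_U=\min\{(U/L)^{1/2},1/(\tau L)\}$. Then*

$$N\le C\Big[1+\Big(f_0-f_{\rm low}+U\sum_i\bar r_i\Big)\Big(\frac{1+L_0+\sum_i\bar r_iL_i}{\epsilon^2}+\frac1{\delta_U\epsilon}\Big)\Big],$$

*where $C$ depends only on $\tau$, $b$ and the parameters. In particular, with $U=K$, we have $N=O(m^2\Lambda^2\epsilon^{-2})$ on $\mathcal P_m(K,\Lambda)$.*

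(ii) *The conclusion of Theorem 3.1 holds with the condition $q\nu\le1$ replaced by $0\le\nu<1$.*

PROOF. We have

$$\|c(x_k+p_k)\|\le(1-\alpha_k)U+L\delta_k^2,\qquad\alpha_kU\ge\min\{U,\delta_k/\tau\}.$$

So the new condition in (24) holds at $x_k+p_k$ whenever $\delta_k\le\delta_U$. As in Lemma 3.1, every radius is at least $\min\{\delta_0,\gamma_1\delta',\gamma_1\delta_U\}$. By (11), $\Delta\psi_k$ is at least a constant multiple of $\min\{\epsilon^2/H,\epsilon\delta_U\}$.

Since $|c_i|\le U$ at every iterate, the functions

$$V_k=\phi_k-U\sum_ir_{k,i}$$

are nonincreasing in $k$ there, and $W_0\le f_0$. Adding the constant $U\sum_i\bar r_i-f_{\rm low}$ makes them nonnegative. Lemma 3.2 now proves (i).

For (ii), inequality (12) gives $f_k\le f_0+U\sum_ir_{k,i}$. With $\bar f_k=\max_{j\le k}f_j$, (4) and (16) imply

$$\bar f_k\le f_0+mU\big(\hat r+2\rho+KG\bar f_k^{\,\nu}\big).$$

As $\nu<1$, the sequence $\bar f_k$ is bounded. So are the iterates and the weights, and (i) applies. ∎

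The order $\Lambda^2\epsilon^{-2}$ is that of $L_0(f_0-\inf f)\epsilon^{-2}$, the optimal bound for first-order methods on unconstrained problems of unrestricted dimension [2]. By Theorem 4.3, the original algorithm does not attain it even with a single weight.

With one weight per constraint, we may take $\bar r_i=\max\{\hat r,\sup_k|\lambda_{k,i}|+2\rho\}$. The curvature of each constraint is then multiplied only by a bound for its own multiplier. The next example shows that the resulting gain can be arbitrarily large, even though correction steps and nonmonotonic acceptance are available.

THEOREM 5.2. *Apply the algorithm, with or without the safeguard, to*

$$\min\ \Lambda s+\tfrac12\big((w_1+1)^2+w_2^2\big)\quad\text{s.t. } s=0,\quad\tfrac12(\|w\|^2-1)=0,$$

*where $(s,w)\in\Re\times\Re^2$. Start from $s=0$, $w=(0,1)$, and take $B_k=I$ and $\epsilon\le1/2$. With two weights and a fixed sequence $m(k)$, the number $N$ is finite and independent of $\Lambda$. With one weight, $N\ge\kappa\Lambda^{1/4}$ for all $\Lambda\ge\max\{2,\hat r\}$, where $\kappa>0$ is an absolute constant.*

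PROOF. The two constraint gradients are orthogonal, so every step and correction preserves $s=0$.

Let $v$ be the value of the second constraint at an iterate, and suppose that $v\ge0$. The step has radial component $a=-\alpha_kv/\|w\|\le0$ and some tangential component $t$. The correction is radial, with component $d=-(a^2+t^2)/(2\|w\|)\le0$. The new constraint value is

$$(1-\alpha_k)v+\tfrac12(a^2+t^2)\qquad\text{or}\qquad(1-\alpha_k)v+ad+\tfrac12d^2, \tag{25}$$

without or with the correction, respectively. Hence $v\ge0$ and $\|w\|\ge1$ at all iterates. The singular values of $A_k$ are therefore at least $1$. The multipliers are $\Lambda$ and $1+w_1/\|w\|^2\in[0,2]$.

With two weights, the first multiplies a constraint that is always zero. No step or test depends on $\Lambda$. Since $f\ge0$ at the iterates, $N$ is finite by (15) or Theorem 5.1.

With one weight, that weight equals $\Lambda+\rho$ throughout. By (12), $\phi(x_k)\le\phi(x_0)=1$, so $v\le1/\Lambda$ at every iterate. By (25), an accepted step has either $a^2+t^2\le2/\Lambda$ or $d^2\le2/\Lambda$. In the second case $a^2+t^2=2\|w\||d|=O(\Lambda^{-1/2})$. Thus every accepted step has length $O(\Lambda^{-1/4})$.

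Finally, $\|Z^Tg\|=|w_2|/\|w\|$. Every point at which this is at most $1/2$ lies at distance at least $\sqrt3/2$ from the starting point. ∎

Separate weights can therefore be much faster than a single weight, exponentially slower, or divergent. The lower bounds are worst-case statements about smooth problems constructed for the given method, and they do not describe typical performance. Under the assumptions of Theorem 5.1, the test (24) excludes both unfavourable outcomes and needs no additional function evaluation at a trial point.
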